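# Unless Membership Inference Works, Known Members Suffice to Forge Dataset Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference combines many weak membership signals into evidence that a model was trained on a suspect set. Natural identifiers (NIDs) make this possible after training, because their generator supplies unlimited non-members. An accuser can use the same generator to assemble a suspect set. We determine how much any test can certify against an accuser who can query the test and knows a random sample of training identifiers.

We give one black-box forger that works for every test. To produce a claim of $m$ identifiers, it uses $O(m\log c)$ known members and $c$ generated identifiers per entry. Its claim is accepted almost as often as a genuine one. Up to any fixed error, the expected fraction of real members it retains is at most the accuracy of an explicit, efficient membership inference attack that picks one member out of $c$ decoys. A converse, for accusers limited to members and generated identifiers, shows that this bound is tight.

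We then show that $1.01m$ known members suffice for large $m$. This costs a constant factor, and the resulting attack uses more reference members. For purely differentially private training on independent identifiers, we obtain unconditional bounds. A private example shows that $0.99m$ known members can be insufficient for any efficient black-box forger.

## 1 Introduction

Disputes over the training data of large language models (LLMs) call for evidence that a third party can check. Membership inference attacks (MIAs) on single examples are often barely better than guessing on these models. Dataset inference (DI) therefore pools the signal over a whole suspect set (Maini et al., 2021; 2024). Rossi et al. (2026) remove its need for held-out data by using *natural identifiers* (NIDs), such as hashes and wallet addresses. These can be compared with *generated identifiers* (GIDs) from the same distribution. Their audit needs no preparation before training, and they suggest that it may be useful in litigation.

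In litigation, however, the suspect set is supplied by an interested party. Rank-based p-values are valid for a set chosen independently of the model. An accuser who picks the best of a few GIDs for each entry can make them small without using any training data.

For a test that adds up per-identifier scores, this attack is obvious. The question is whether a better test can resist it. A test could examine joint statistics, look for traces of selection, or use cryptography, and it could answer with a single bit. It could reject random lists of GIDs with overwhelming probability, leaving the accuser no signal to follow. *Can such a test turn weak membership signals into evidence that is hard to forge?*

We show that it cannot, once the accuser can query the test and knows enough training identifiers. The forger starts from genuine members and exchanges them for GIDs one at a time. Its failures to find a replacement can be turned into an MIA.

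Our contributions are the following:

1. **We characterize what DI can certify.** Against these accusers, the certifiable fraction of a claim matches the top-1 accuracy of membership inference. Both reductions are efficient (Theorems 1 and 2).
2. **We show that any constant surplus of known members suffices.** The price is a constant factor and a larger reference set for the resulting MIA (Theorem 3). This is the main technical result.
3. **We give unconditional forgeries** for models that hold little information about independent identifiers, including differentially private models (Theorem 4 and Corollary 2).
4. **We locate the threshold.** If the accuser knows a constant fraction fewer members than the claim has entries, black-box forging can require exponentially many queries (Theorem 5).

Theorems 1 and 3 hold for every fixed model and corpus. In particular, they cover models that store their entire training set in a form no efficient attack can read.

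## 2 Background

**Differential Privacy (DP).** Training is $(\varepsilon,\delta)$-DP if, for any two datasets differing in one replaced record, the resulting models $T,T'$ satisfy $\Pr[T\in E]\le e^\varepsilon\Pr[T'\in E]+\delta$ for all events $E$ (Dwork et al., 2006). We write $\varepsilon$-DP when $\delta=0$.

**Ranks and Training Data Proofs.** Ranking a canary among decoys goes back to Carlini et al. (2019). Steinke et al. (2023) and Rossi et al. (2026) use guessing games of this kind to audit DP. Carlini et al. (2022) advocate evaluating MIAs by their true positive rate (TPR) at a low false positive rate (FPR).

Zhang et al. (2024) argue that MIAs cannot prove training, because their null distribution cannot be sampled. They name random canaries, watermarks and extraction as sound alternatives. Our obstacle persists when the null distribution is known exactly.

**False Claims.** The closest earlier attack is that of Liu et al. (2024). They use adversarial examples to make false claims against specific model ownership schemes, including DI. Thudi et al. (2022) forge the minibatches of a training log, and Ertan et al. (2026) study the limits of MIAs as evidence in copyright disputes. We know of no earlier reduction from the unforgeability of an arbitrary DI test to membership inference.

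**Related Techniques.** With unlimited fresh members, Theorem 1 is a hybrid argument in the style of Yao (1982), related to the dense model theorem (Reingold et al., 2008). The difficulty here is that the forger must reuse its members.

Scoring a prefix by random completions is standard in computational concentration of measure (Etesami et al., 2020). Those algorithms need random inputs to be accepted with noticeable probability, which we do not assume. We control reuse through mutual information, following Russo and Zou (2016) and Xu and Raginsky (2017). Theorem 3 also borrows the idea that a weakly correlated sample can be found among independent ones (Harsha et al., 2007).

## 3 Forged Claims

We first fix the notation and then describe the forger used in all of our attacks. Logarithms are natural, and $h_c=\sum_{j=1}^c 1/j$.

### 3.1 Formalizing Claims

Identifiers lie in a finite set $\mathcal X$, and GIDs are independent draws from a distribution $\mu$. The corpus contains $M$ identifiers, called *members*, with empirical distribution $\pi$. Let $\zeta$ be the probability that a GID is a member. For uniform 160-bit hashes, $\zeta\le M2^{-160}$.

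A *claim* is a list of $m$ identifiers. A *judge* $V$ is any randomized algorithm that accepts or rejects a claim. It may depend arbitrarily on the model. Its *completeness* $p$ is the probability that it accepts $m$ independent draws from $\pi$. By convention, $V$ rejects shorter lists and reads only the first $m$ entries of longer ones.

An *$(n,c)$-accuser* receives $n$ *known members* $x_1,\dots,x_n$, drawn independently from $\pi$, and $mc$ GIDs. It may query $V$, and it submits a claim made of these identifiers. The GIDs can predate the model, so timestamps on individual identifiers do not exclude such an accuser.

**Definition 1.** A judge *certifies the fraction $\sigma$ with error $\eta$* against $(n,c)$-accusers if two conditions hold. First, $p\ge1-\eta$. Second, every such accuser has probability at most $\eta$ of submitting an accepted claim with fewer than $\sigma m$ members.

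**Definition 2.** The *top-1 accuracy* of a random score function $s:\mathcal X\to\mathbb R$ against $c$ decoys is
$$a_c(s)=\Pr\Big[s(x)>\max_{j\le c}s(g_j)\Big],$$
where $s$, $x\sim\pi$ and $g_1,\dots,g_c\sim\mu$ are independent.

This is the top-1 game of Rossi et al. (2026) with cardinality $c+1$, counting ties as losses.

### 3.2 Leveraging Known Members

Fix an integer $c\ge2$, an error $\eta\in(0,1/2]$ and a *discard rate* $\gamma\in(0,1)$. Put $q=1-\gamma$. Whenever we run the forger, we require
$$\Pr[\mathrm{Bin}(n,q)<m]\le\eta,\qquad N=\Big\lceil \frac{m^2\log(c+1)}{2\eta^2}\Big\rceil. \tag{1}$$
By a Chernoff bound, the first condition holds once $qn\ge m+\sqrt{2m\log(1/\eta)}+2\log(1/\eta)$.

**Algorithm 1 (the forger).** Start with an empty list $y$. For $k=1,\dots,n$:

1. Discard $x_k$ with probability $\gamma$. If it is discarded, or if $|y|=m$, move to the next $k$.
2. Draw $N$ independent *completions*. Each consists of coins for $V$ and a subsequence $z$ of $x_{k+1},\dots,x_n$ that includes each entry independently with probability $q$.
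3. Let $s_k(v)$ be the fraction of these completions on which $V$ accepts the list $(y,v,z)$.
4. Take $c$ unused GIDs. Append to $y$ the first one with $s_k(g)\ge s_k(x_k)$. If there is none, append $x_k$ and call it *retained*.

Output $y$.

The forger makes at most $m(c+1)N$ queries. It never prefers a lower score, which gives the following guarantee.

**Lemma 1.** *The judge accepts the forged claim with probability at least $p-2\eta$.*

Let $\beta$ be the expected number of retained entries, divided by $m$. The claim contains at most $(\beta+c\zeta)m$ members in expectation, so it remains to bound $\beta$.

The forger also defines a random score, which we call a **probe**. Run Algorithm 1 on fresh inputs, choose $t$ uniformly from $\{1,\dots,m\}$, and take the score function used to append the $t$-th entry. If there is no such entry, take the constant score. Evaluating a probe at an identifier costs $N$ queries.

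All proofs are in Appendix A.

## 4 Certifying Claims with Ranks

When the forger can afford to discard most of its known members, it retains no more than an MIA could identify, up to a small error.

**Theorem 1.** *For every $\pi$, $\mu$ and $V$, the probe $s$ satisfies*
$$\beta\le a_c(s)+\sqrt{\lambda/2}\quad\text{and}\quad \beta\le 2a_c(s)+\lambda,\qquad\text{where }\lambda=\frac q\gamma\log(2c+2).$$

**Corollary 1.** *There is an $n=O\big((m+\log(1/\eta))\,\eta^{-2}\log c\big)$ with the following property. If a judge certifies $\sigma$ with error $\eta$ against $(n,c)$-accusers, then some score $s$ has*
$$a_c(s)\ge\sigma-5\eta-c\zeta .$$
*This score is built from $n$ known members and is computed with $\mathrm{poly}(m,c,1/\eta)$ queries to the judge.*

The target in Definition 2 has the same corpus position as a known member with probability at most $n/M$. For $M\gg n$, the accuracy therefore comes from members the attack has not seen.

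Conversely, an accurate MIA gives a sound judge.

**Theorem 2.** *Suppose the $M$ members are distinct, and the judge can sample a score $s$ with $a_{c'}(s)=a$ for some $c'\ge c/\eta^2$. Then there is a judge, using $m$ independent copies of $s$ and $mc'$ GIDs of its own, with*
$$p\ge1-e^{-2\eta^2m}-m^2/M.$$
*For every $n$, an $(n,c)$-accuser gets a claim with fewer than $(a-2\eta)m$ members accepted with probability at most $\eta$.*

Assume that $e^{-2\eta^2m}+m^2/M\le\eta$ and $c\zeta\le\eta$, and take $n$ as in Corollary 1. Then the certifiable fraction and the attainable top-1 accuracy agree, up to an additive $O(\eta)$, a factor $\eta^{-2}$ in the number of decoys, and polynomial overhead.

For example, a judge that certifies half of a claim against a million GIDs per entry yields an MIA that picks nearly half of all members out of a million decoys. Making the claim longer does not relax this requirement.

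## 5 Forging with Few Known Members

Theorem 1 says nothing when $\gamma$ is small, and the obstacle is the forger's own behavior. Each selected GID is fitted to the members not yet processed. These members can then become hard to replace even though no MIA can identify them.

The next result shows that discarding at any positive rate keeps this effect under control.

**Theorem 3.** *For every $\pi$, $\mu$, $V$, $\gamma\in(0,1)$ and $\alpha\in(0,1]$, one can build a random membership test $A\subseteq\mathcal X$ from $c$ independent probes and $c^2$ further GIDs. Its error rates $\mathrm{FPR}=\mathbb E\,\mu(A)$ and $\mathrm{TPR}=\mathbb E\,\pi(A)$ satisfy*
$$\mathrm{FPR}\le\alpha,\qquad \beta\le\frac1\gamma\left(\mathrm{TPR}+\frac{\log(45h_c/\alpha)}{\log c}\right).$$

The test flags an identifier if the forger would, on average, need many GIDs to replace it. A choice of $c=(1/(\alpha\gamma\eta))^{O(1/(\gamma\eta))}$ gives $\beta\le \mathrm{TPR}/\gamma+\eta$. For fixed $\gamma$ and $\eta$, both the forger and the test then run in time polynomial in $m$ and $1/\alpha$, counting queries and samples at unit cost.

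The forger needs only $n=(1+o(1))\,m/(1-\gamma)$ known members. This is below $1.01m$ for $\gamma=1/200$ and large $m$. The test uses $cn$ known members, so the bound is informative when $M\gg cn$. The forger itself never runs the test.

**Forging When the Model Holds Little Information.** An information bound removes the need for so large a corpus. For the rest of this section, the corpus $S=(S_1,\dots,S_M)$ consists of independent draws from $\mu$, one per record. The judge depends on $S$ only through the model $T$, and probabilities include the draw of $(S,T)$. In Theorems 4 and 5, honest claims and known members are sampled from corpus positions *without* replacement.

**Theorem 4.** *Let $b=I(S;T)/M$. For every judge and every $n\le M$ satisfying (1), Lemma 1 holds and*
$$\beta\le\frac{(qn/m)\,b+\log(2+2h_c)}{\gamma\log c}.$$
*Here $b\le\varepsilon$ for $\varepsilon$-DP training, and $b\le (B\log 2)/M$ for a model of $B$ bits.*

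For fixed $\varepsilon$ and any constant surplus of known members, a constant number of GIDs per entry thus suffices to fabricate 99% of a claim in expectation. With more known members, the whole claim can be fabricated.

**Corollary 2.** *Suppose training is $(\varepsilon,\delta)$-DP, with sampling as in Section 3.1. Take $c=\lceil 2me^\varepsilon/\eta\rceil$ and a suitable $n=O\big(m(m+\log(1/\eta))\,\eta^{-1}\log c\big)$. The forger is accepted with probability at least $p-2\eta$. It retains no member, except with probability $2\eta+2m(\delta+n/M)$.*

**A Threshold Example from Randomized Response.** Let $\mu$ be uniform. The model is a table that independently labels each member 1 with probability $2/3$, and each other identifier 1 with probability $1/2$. The judge accepts a claim if at least $(2/3-\gamma/12)m$ distinct entries have label 1.

**Theorem 5.** *This training procedure is $(\log2)$-DP, and*
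$$p\ge1-e^{-\gamma^2m/72}-m^2/|\mathcal X|.$$
*Consider any algorithm that knows at most $(1-\gamma)m$ members and accesses the model only through $Q$ queries to the judge. It produces an accepted claim with probability at most*
$$(Q+1)\big(e^{-\gamma^2m/72}+mM/|\mathcal X|\big).$$

For exponentially large identifier spaces, Theorems 4 and 5 place the threshold for general black-box forging at $n/m=1$.

## 6 Discussion and Conclusions

Aggregation gives DI its power when the suspect set is chosen honestly. We have shown that it gives no comparable protection against an accuser who can query the test and knows enough training identifiers. In that setting, DI certifies only as much as membership inference identifies. This also gives MIA performance at low FPR an operational meaning: it governs how much of a claim can be made unforgeable.

Our results do not affect NID audits of a suspect set fixed independently of the model. They show why that condition matters. When individual signals are weak, an auditor should establish how the whole set was chosen, since no improvement to the statistical test can replace this step.

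## 7 Ethics Statement

The forger could be misused to support a false accusation. Additive tests already admit a much cheaper attack, however. The purpose of the general result is to show which safeguards an audit needs.

## A Further Theory and Proofs

We first prove Lemma 1, then an information inequality for the forger, and then the remaining results. Write $Y_k$ for the list after step $k$, and $x_{>k}=(x_{k+1},\dots,x_n)$.

### A.1 Acceptance

*Proof of Lemma 1.* Given the judge and the known members, let $F_k(y)$ be the probability that $V$ accepts $y$ followed by a random completion from $x_{>k}$. Then
$$F_{k-1}(y)=qF_k(y,x_k)+\gamma F_k(y).$$
When $|y|=m$, all three values of $F$ coincide.

Suppose step $k$ appends $o$ to $y$. Condition on the past, the known members and the $c$ GIDs of this step. For each of the $c+1$ candidates $v$, the score $s_k(v)$ is an average of $N$ independent Bernoulli variables with mean $F_k(y,v)$. Hoeffding's lemma gives
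$$\mathbb E\max_v\big(s_k(v)-F_k(y,v)\big)\le\sqrt{\frac{\log(c+1)}{2N}}\le\frac\eta m.$$
Since $s_k(o)\ge s_k(x_k)$, it follows that $\mathbb E F_k(y,o)\ge F_k(y,x_k)-\eta/m$. Hence
$$\mathbb EF_k(Y_k)\ge\mathbb EF_{k-1}(Y_{k-1})-\frac\eta m\Pr[\text{step }k\text{ appends}].$$

At most $m$ steps append, and $\mathbb EF_n(Y_n)$ is the acceptance probability. Finally,
$$\mathbb EF_0(Y_0)=p\Pr[\mathrm{Bin}(n,q)\ge m]\ge p-\eta.$$
This last identity uses only the exchangeability of the known members, so it also holds for sampling without replacement. ∎

### A.2 The Information Balance

To cover all cases at once, let the judge be determined by a possibly random $T$. Fix a reference distribution $\rho$ on $\mathcal X$ such that
$$D=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_1,\dots,x_n\mid T)\,\|\,\rho^n\big)<\infty.$$
In Theorems 1 and 3, $T$ is constant, $\rho=\pi$ and $D=0$. In Theorem 4, $\rho=\mu$.

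Let $\omega_k$ denote the inclusion bits and judge coins of the completions at step $k$. We draw it whether or not the step appends. The score $s_k$ is determined by
$$Z_k=(k,T,Y_{k-1},x_{>k},\omega_k).$$
Given $Z_k$, define the following functions of $v$:
$$u=\mu\{g:s_k(g)\ge s_k(v)\},\qquad \kappa=(1-u)^c,$$
$$\tau=\sum_{j=0}^{c-1}(1-u)^j,\qquad i=\log\frac{\Pr[x_k=v\mid Z_k]}{\rho(v)}.$$
Here $\kappa$ is the probability of retaining $v$, and $\tau\in[1,c]$ is the expected number of GIDs examined. Since $\tau\ge1+(c-1)\kappa\ge c^\kappa$, we have
$$u\tau=1-\kappa,\qquad \kappa\log c\le\log\tau. \tag{2}$$

A GID strictly beats $j$ other GIDs with probability at most $1/(j+1)$. Therefore every score satisfies
$$\mathbb E_{v\sim\mu}\,\tau\le h_c. \tag{3}$$

For a function $f(Z,v)$, put
$$\langle f\rangle=\frac qm\sum_{k=1}^n\mathbb E\big[\mathbf 1\{|Y_{k-1}|<m\}\,f(Z_k,x_k)\big].$$
Define $\langle f\rangle_0$ in the same way, with the argument $x_k$ replaced by an independent draw from $\rho$.

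The discard coin at step $k$ is independent of $(Z_k,x_k)$. Thus $\langle1\rangle=\mathbb E|Y_n|/m\le1$ and $\beta=\langle\kappa\rangle$. Under both averages, the score has the distribution of a probe, with the case of a missing entry omitted.

For $f\ge0$, a change of measure gives $\langle fe^{-i}\rangle\le\langle f\rangle_0$. Jensen's inequality, with the missing mass placed at zero, then gives
$$\big\langle\log(1+fe^{-i})\big\rangle\le\log\big(1+\langle f\rangle_0\big). \tag{4}$$

**Lemma 2.** *Let $\Delta=\langle(\log\tau-i)_+\rangle$. Then*
$$\gamma\langle i\rangle\le q\,(D/m+\log2+\Delta), \tag{5}$$
$$\gamma\beta\log c\le qD/m+\log2+\Delta. \tag{6}$$

The idea is to track how much the forged prefix reveals about the unprocessed members. Processing a member removes the information about it. Appending an entry puts back at most that amount, plus an excess controlled by $\Delta$. Discarding puts back nothing.

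*Proof.* Let
$$H_k=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_{>k}\mid T,Y_k)\,\|\,\rho^{n-k}\big),$$
so that $H_0=D$ and $H_n=0$. Let $H_k'$ be the same quantity conditioned on $(T,Y_{k-1})$ instead. Since $\omega_k$ is independent of $T$, $Y_{k-1}$ and the known members, the chain rule gives
$$H_{k-1}=H_k'+\mathbb E\,i(Z_k,x_k).$$

Let $O_k$ record the outcome of step $k$. It is $\bot$ if nothing is appended, and otherwise $(\text{kept},v)$ or $(\text{new},g)$. The list $Y_k$ is a function of $(Y_{k-1},O_k)$, so
$$H_k\le H_k'+I_k,\qquad I_k:=I(x_{>k};O_k\mid T,Y_{k-1}).$$
We sum over $k$. Since $\mathbb E[i\mid Z_k]\ge0$, dropping the steps with $|Y_{k-1}|=m$ only decreases the sum of the $\mathbb E\,i$. Hence
$$\frac mq\langle i\rangle\le\sum_k\mathbb E\,i(Z_k,x_k)\le D+\sum_kI_k. \tag{7}$$

We next bound $I_k$. If $|Y_{k-1}|=m$, then $O_k=\bot$, and this case contributes zero. On the remaining event, the contribution is at most the expectation of $\mathrm{KL}(\mathrm{law}(O_k\mid Z_k)\,\|\,R)$, for any fixed distribution $R$. Choose
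$$R(\bot)=\gamma,\qquad R(\text{kept},v)=\tfrac q2\rho(v),\qquad R(\text{new},g)=\tfrac q2\mu(g).$$

Write $P$ for the law of $x_k$ given $Z_k$. The three kinds of outcome have conditional probabilities $\gamma$, $qP(v)\kappa(v)$ and $q\mu(g)r(g)$, where
$$r(g)=\sum_vP(v)\,\tau(v)\,\mathbf 1\{s_k(g)\ge s_k(v)\}.$$
The divergence therefore equals
$$q\Big[\log2+\sum_vP(v)\kappa(v)\big(i(v)+\log\kappa(v)\big)+\sum_g\mu(g)\,r(g)\log r(g)\Big].$$

We have $\kappa\log\kappa\le0$. By the convexity of $t\log t$ and (2), the last sum is at most
$$\mathbb E_P[u\tau\log\tau]=\mathbb E_P[(1-\kappa)\log\tau].$$
Moreover, $\kappa i+(1-\kappa)\log\tau\le i+(\log\tau-i)_+$. Summing over $k$ yields
$$\sum_kI_k\le m\big(\log2+\langle i\rangle+\Delta\big).$$
Substituting this into (7) proves (5).

Finally, (2) gives $\beta\log c\le\langle\log\tau\rangle\le\langle i\rangle+\Delta$. Combining this with (5) and $q+\gamma=1$ proves (6). ∎

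### A.3 Proofs for Section 4

*Proof of Theorem 1.* Take $\rho=\pi$, so that $D=0$ and $\langle\kappa\rangle_0=a_c(s)$. Since $(\log\tau-i)_+\le\log(1+ce^{-i})$, inequality (4) gives $\Delta\le\log(1+c)$. Hence $\langle i\rangle\le\lambda$ by (5).

Given $Z_k$, let $P$ be the law of $x_k$ and put $d=\mathrm{KL}(P\|\pi)=\mathbb E_P\,i$. As $0\le\kappa\le1$, Pinsker's inequality gives
$$\mathbb E_P\kappa\le\mathbb E_\pi\kappa+\sqrt{d/2}.$$
The Donsker–Varadhan inequality gives
$$\mathbb E_P\kappa\le d+\log\mathbb E_\pi e^\kappa\le d+(e-1)\mathbb E_\pi\kappa.$$
Averaging proves both bounds. For the first, we use Cauchy–Schwarz and $\langle1\rangle\le1$. ∎

*Proof of Corollary 1.* Take $q=\eta^2/\log(2c+2)$ and the least $n$ satisfying (1). Then $\gamma\ge1/2$ and $\lambda\le2\eta^2$, so $\beta\le a_c(s)+\eta$.

By Lemma 1, the forged claim is accepted with probability at least $1-3\eta$. By Definition 1, it therefore has at least $\sigma m$ members with probability at least $1-4\eta$. Thus $\sigma-4\eta\le\beta+c\zeta$. ∎

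*Proof of Theorem 2.* For each entry, the judge draws a fresh score and $c'$ fresh GIDs. The entry *passes* if it strictly beats all of them. The judge accepts if the entries are distinct and at least $(a-2\eta)m+\eta m=(a-\eta)m$ of them pass.

Honest entries pass independently with probability $a$, and some entry repeats with probability at most $m^2/M$. Hoeffding's inequality gives the bound on $p$.

Let $\phi(v)$ be the probability that $v$ passes. Exchangeability gives $\mathbb E_\mu\phi\le1/(c'+1)$. In a claim with distinct entries, the expected number of passing non-members is at most the expected sum of $\phi$ over all $mc$ of the accuser's GIDs. This is at most $\eta^2m$.

An accepted claim with fewer than $(a-2\eta)m$ members has more than $\eta m$ passing non-members. By Markov's inequality, this has probability at most $\eta$. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 3.* Draw $c$ independent probes, each with its own sequence of $c$ GIDs. For probe number $\ell$, let $J_\ell(v)$ be the index of the first GID that scores at least as high as $v$, or $c$ if there is none. Given the probe, $J_\ell(v)$ has mean $\tau(v)$. Define
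$$\hat w(v)=\frac1c\sum_{\ell=1}^cJ_\ell(v),\qquad w(v)=\mathbb E\,\hat w(v),\qquad A=\{v:\hat w(v)>h_c/\alpha\}.$$
By (3), $\mathbb E_\mu w\le h_c$. Markov's inequality gives $\mathrm{FPR}\le\alpha$.

Put $L=2h_c/\alpha$ and $E=\{v:w(v)>L\}$. Since $J_\ell\le c$, we have $\mathrm{Var}\,\hat w(v)\le w(v)$. For $v\in E$, Chebyshev's inequality gives
$$\Pr[v\notin A]\le\Pr[\hat w(v)\le w(v)/2]\le\frac4L\le\frac2{\log c}.$$
Hence $\pi(E)\le\mathrm{TPR}+2/\log c$.

We now bound $\Delta$ for $\rho=\pi$. Let $f(Z,v)$ equal $1$ for $v\in E$ and $\tau$ otherwise. Since $\tau\le c$,
$$(\log\tau-i)_+\le\mathbf 1_E\log c+\log(1+fe^{-i}).$$

The length $|Y_{k-1}|$ depends only on the discard coins, so it is independent of $x_k$. Thus $\langle\mathbf 1_E\rangle\le\pi(E)$. Also,
$$\langle f\rangle_0\le\pi(E)+\sum_{v\notin E}\pi(v)w(v)\le L.$$
By (4),
$$\Delta\le\mathrm{TPR}\cdot\log c+2+\log(1+L).$$
Apply (6) with $D=0$, and use $2e^2(1+L)\le6e^2h_c/\alpha\le45h_c/\alpha$. ∎

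*Proof of Theorem 4.* Take $\rho=\mu$. The known members have marginal law $\mu^n$, so $D=I(x_1,\dots,x_n;T)$.

Let $K$ be the random list of their positions. It is independent of $(S,T)$, and also of $(x_1,\dots,x_n)$. Han's inequality (Han, 1978), applied conditionally on $T$, states that the average of $H(S_K\mid T)$ over all sets $K$ of $n$ positions is at least $(n/M)H(S\mid T)$. As the $S_j$ are independent,
$$D\le I(S_K;T\mid K)\le\frac nM I(S;T)=nb.$$

By (3) and (4),
$$\Delta\le\langle\log(1+\tau e^{-i})\rangle\le\log(1+h_c).$$
Now (6) gives the bound on $\beta$.

A model of $B$ bits has $I(S;T)\le B\log2$. Under $\varepsilon$-DP, group privacy bounds the likelihood ratio between any two corpora by $e^{M\varepsilon}$, so $I(S;T)\le M\varepsilon$. ∎

*Proof of Corollary 2.* Take $q=\eta/(2m\log(2c+2))$ and the least $n$ satisfying (1). Then $m\lambda\le\eta$. We apply Lemma 1 and Theorem 1 conditionally on $(S,T)$.

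In Definition 2, the target's position $j$ is among the probe's known positions with probability at most $n/M$. Otherwise, the probe is a randomized function of $T$ and the identifiers other than $S_j$.

In that case, consider training with $S_j$ replaced by an independent copy. The target $S_j$ is then independent of the probe and exchangeable with the decoys, so it wins with probability at most $1/(c+1)$. By DP,
$$\mathbb E\,a_c(s)\le\frac{e^\varepsilon}{c+1}+\delta+\frac nM.$$
By the second bound of Theorem 1, the expected number of retained entries is at most $2\eta+2m(\delta+n/M)$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 5.* Replacing one record removes at most one identifier from the corpus and adds at most one. The probability of any table therefore changes by a factor of at most $\frac43\cdot\frac32=2$.

An honest claim has distinct entries except with probability $m^2/|\mathcal X|$. Their labels are then independent with mean $2/3$, and Hoeffding's inequality gives the bound on $p$.

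For the lower bound, fix the algorithm's coins and its known members. Consider its queries and final claim when every answer is "reject". These are at most $Q+1$ fixed lists, and the algorithm can succeed only if the judge accepts one of them.

A fixed list contains a member that the algorithm does not know with probability at most $mM/|\mathcal X|$. Given any corpus for which this does not happen, its at most $m$ distinct entries have independent labels. Their expected sum is at most
$$\frac m2+\frac{(1-\gamma)m}6=\Big(\frac23-\frac\gamma6\Big)m.$$
Acceptance requires exceeding this by $\gamma m/12$, which has probability at most $e^{-\gamma^2m/72}$. A union bound completes the proof. ∎

## B Limitations

The forger must be able to query or simulate the judge. Its known members must come from the distribution on which the judge is complete.

If the judge reads the text around an identifier, that text must be part of what $\mu$ generates. Theorems 1 and 3 remain true when $\mu$ does not match the data distribution, but the attack they produce may then detect this mismatch rather than membership.

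Theorem 2 limits the accuser to members and sampled GIDs. This models a hash treated as a random oracle, with preimages required from the accuser. It does not cover freely crafted strings.

The query counts are polynomial for fixed errors and discard rate, but large. We have not run the forger on an LLM. We leave open whether the factor $1/\gamma$ in Theorem 3 is necessary, and what happens at exactly $n=m$.
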